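# Minimax limits for threshold modified treatment policies applied to noisy dose readings

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower-threshold clamp is carried out by reading a unit's dose and adding the shortfall to a threshold $\delta$. For exact readings, finite strata, a $\beta$-Hölder regression and treatment densities of order $a^\kappa$, CausalSmith [2026] obtained the minimax rate $n^{-1/2}+\delta^{\kappa+1}h^\beta$, where $nh^{2\beta+1}(\delta+h)^\kappa=1$. This paper keeps that model, with a nondegenerate density envelope, and gives the reading an independent additive error of known law. The error both perturbs the policy and hides the dose from the analyst. The target is the mean outcome under the policy as implemented.

For every error law on $[-\sigma,\sigma]$, with $\sigma$ at most a small multiple of $\delta$, minimax risk and honest expected length are at least of order

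$$n^{-1/2}+\delta^{\kappa+1}h^\beta\max\{1,\sigma/h\}^{-1/(4\beta+4)}.$$

For $\beta>1/2$, an explicit error law depending on $n$ attains this bound. At a fixed threshold, such errors can therefore be worth half a derivative, and no more. For Gaussian errors with standard deviation at most $\delta/\log n$, the minimax rate is determined including logarithmic factors. It never beats the exact-reading rate in the original model. If the treatment densities also have $\gamma$ degrees of smoothness, the best Gaussian noise level replaces $\beta$ by $\beta+\gamma$ at a fixed threshold.

## 1 Introduction

A modified treatment policy assigns a dose that depends on the dose a unit would otherwise take [Young et al., 2014]. The lower-threshold clamp replaces $A$ by $\max\{A,\delta\}$. CausalSmith [2026] proves that minimax risk and honest expected length for the resulting mean outcome have order

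$$r_n=n^{-1/2}+\delta^{\kappa+1}h^\beta,\qquad nh^{2\beta+1}(\delta+h)^\kappa=1. \tag{1}$$

Those upper and lower bounds match, so a better rate requires a different experiment.

The clamp itself suggests one, because anyone who applies it must first read the dose. If the reading is $W=A+\varepsilon$, adding the apparent shortfall produces the dose

$$A+(\delta-W)_+=\max\{A,\delta-\varepsilon\}.$$

Suppose that the study used the same instrument, so that it recorded $W$ and not $A$. The error then has two opposing effects. It spreads the atom at $\delta$, which makes the target smoother. It also turns regression into deconvolution. This paper determines how far the first effect can outweigh the second.

The first main result is a lower bound over all errors bounded by a small multiple $\sigma$ of the threshold. Theorem 1 shows that the atom term in (1) cannot shrink by more than the factor $\max\{1,\sigma/h\}^{1/(4\beta+4)}$. Nothing is assumed about the characteristic function of the error. If the error has a density of size $O(1/\sigma)$, the order in (1) cannot be improved at all.

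The second main result is an example attaining that bound when $\beta>1/2$. In Theorem 2, an unmarked and vanishing fraction of the readings is exact and the rest are blurred. At a fixed threshold, the best rate becomes $n^{-(2\beta+1)/(4\beta+4)}$, and Corollary 1 gives the enlarged range of root-$n$ thresholds. For $\beta=\kappa=1$, the fixed-threshold rate moves from $n^{-1/3}$ to $n^{-3/8}$, and the critical threshold moves from $n^{-1/10}$ to $n^{-1/12}$.

The third main result, Theorem 3, gives the Gaussian frontier for $\sigma\le\delta/\log n$. Smoothness of the treatment density has no effect on (1), but it decides whether Gaussian error helps.

**Standing conditions.** The class constants are fixed and known. The threshold $\delta\in(0,\bar\delta]$, the scale $\sigma$ and the error law are known and may vary with $n$. All statements hold for sufficiently large $n$, uniformly in these three quantities. Constants in $\lesssim$ and $\asymp$ depend only on the class constants unless stated otherwise.

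Section 2 reviews earlier work, and Section 3 defines the experiment. Section 4 gives the procedures and Section 5 the results. Sections 6 and 7 cover causal interpretation and limitations. The appendices contain the proofs.

## 2 Related work

The model, the thinning envelope and the benchmark (1) come from CausalSmith [2026]. The closest conceptual precedent is Eckles et al. [2020], who use known noise in a running variable to identify and estimate effects in regression discontinuity designs. Their treatment is binary and observed. Here the treatment itself is latent, and the question is the best minimax rate over error laws.

For a target that does not depend on the error, measurement error cannot improve the minimax risk. Fan and Truong [1993] quantify the loss for regression, and Huang and Zhang [2023] study dose-response estimation. Spicker and Wallace [2020] and Liu and Ghassami [2026] consider error in the variables on which a policy is tailored. I know of no earlier minimax result for a policy that adjusts a continuous dose according to its own noisy reading.

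Several ingredients are borrowed. The two-point method follows Donoho and Liu [1991], and the extreme-point argument for Theorem 1 is standard in the theory of widths [Pinkus, 1985]. Hesse [1995] studies deconvolution with an error atom at zero. Algorithm 1 is a stochastic approximation scheme [Robbins and Monro, 1951].

Algorithm 2 combines the unbiased normal equations of Delaigle et al. [2009] with the kernels of Wand and Schucany [1990], using a growing polynomial degree. Its bias is a product of two approximation errors, as for other series estimators [Newey and Robins, 2018]. Its fourth-root logarithm is familiar from normal mixture estimation [Kim, 2014].

## 3 Setup and assumptions

For $s>0$, let $\mathcal H(s,L)$ contain the functions on $[0,1]$ whose Taylor polynomial of degree $\lceil s\rceil-1$ at any point $a$ has error at most $L|a'-a|^s$ at any point $a'$. Write $\ell=\lceil\beta\rceil-1$.

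**Definition 1 (Model classes).** The class $\mathcal M=\mathcal M_0$ contains the laws $P$ of $(X,A,Y)\in\{1,\dots,J\}\times[0,1]^2$ such that, for every $x$:

- **(Stratum mass.)** $p_x=P(X=x)\ge p_{\min}$.
- **(Thinning.)** Given $X=x$, the dose has a density with $c_-a^\kappa\le\pi_x(a)\le c_+a^\kappa$. Its distribution function is $q_x$.
- **(Regression.)** $\mu_x(a)=E[Y\mid X=x,A=a]$ belongs to $\mathcal H(\beta,L)$.

For $\gamma>0$, the subclass $\mathcal M_\gamma$ also requires $\pi_x(a)=a^\kappa\tilde\pi_x(a)$ with $\tilde\pi_x\in\mathcal H(\gamma,L)$.

**Assumption 1 (Class constants).** We have $\beta,L>0$, $\kappa,\gamma\ge0$, $0<p_{\min}\le1/J$, $0<\bar\delta<1$, $0<\alpha<1/2$, and $0<c_-<\kappa+1<c_+$.

The strict envelope inequalities exclude only the case in which every density must equal $\pi^\circ(a)=(\kappa+1)a^\kappa$.

**Assumption 2 (Readings).** The data are $n$ independent copies of $(X,W,Y)$, where $W=A+\varepsilon$ and $\varepsilon\sim\nu$ is independent of $(X,A,Y)$.

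**Definition 2 (Implemented clamp mean).** With $D=\delta-\varepsilon$,

$$\vartheta_\nu(P)=E\,\mu_X(\max\{A,D\})=E[Y\mathbf 1\{W>\delta\}]+\sum_xp_xE[q_x(D)\mu_x(D)]. \tag{2}$$

Outside $[0,1]$, densities are zero and regressions keep their endpoint values. This convention matters only for Gaussian errors.

For $\varepsilon=0$, (2) is the target of CausalSmith [2026]. Let $R_n^\star(\nu)$ be the minimax absolute-error risk for (2) over the class under discussion. Let $L_n^\star(\nu)$ be the smallest worst-case expected length of an interval with uniform coverage $1-\alpha$.

**Definition 3 (Scales).** Let $h$ solve the equation in (1), and put

$$N=n(\delta+h)^\kappa=h^{-(2\beta+1)},\qquad \omega=h^\beta\max\{1,\sigma/h\}^{-1/(4\beta+4)},$$

$$\bar h=\max\Big\{h,\frac{\sigma}{\sqrt{\log(e+\sigma/h)}}\Big\},\qquad \bar\omega=(N\bar h)^{-1/2}+\bar h^{\beta+\gamma}.$$

For large $n$, we have $N\le n$ and $n^{-1}\le h\le n^{-1/(2\beta+\kappa+1)}$. If $h\le\delta$, then $N\asymp n\delta^\kappa$. With $\eta_0=\min\{1/2,1-\bar\delta\}$, every admissible density has order $\delta^\kappa$ on $|a-\delta|\le\eta_0\delta$.

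## 4 Estimation and honest intervals

In this section $0<\sigma\le\eta_0\delta$, and $\xi=\varepsilon/\sigma$ is symmetric and either standard normal or bounded by one.

**Definition 4 (Local coordinates).** Fix a stratum $x$. Put $V=(W-\delta)/\sigma$ and, with $a=\delta+\sigma u$,

$$m(u)=\mu_x(a),\qquad w(u)=\frac{p_x\pi_x(a)}{\delta^\kappa},\qquad Q(u)=\frac{p_xq_x(a)}{\delta^{\kappa+1}}.$$

Define $Sf(u)=Ef(u+\xi)$, $\Psi(f)=E[f(\xi)Q(\xi)]$ and $\varrho=(n\sigma\delta^\kappa)^{-1/2}$. The normalized empirical mean is

$$\mathbb P_nF=\frac1{n\sigma\delta^\kappa}\sum_i\mathbf 1\{X_i=x\}F(V_i,Y_i).$$

Stratum $x$ contributes $\delta^{\kappa+1}T$ to the sum in (2), where $T=\Psi(m)$. We have $w\lesssim(1+|u|)^\kappa$ and $Q\lesssim(1+|u|)^{\kappa+1}$. For a function $f$ of $V$,

$$E\,\mathbb P_nf=\int(Sf)w,\qquad E\,\mathbb P_n(Yf)=\int(Sf)mw. \tag{3}$$

Both statistics have variance $\lesssim\varrho^2\|f\|_*^2$, where $\|f\|_*^2=\int f(v)^2(1+|v|)^\kappa dv$.

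Since $Q(t)=(\sigma/\delta)\int_{-\infty}^tw$,

$$\Psi(f)=Ef(\xi)\,EQ(\xi)+\frac\sigma\delta\int f^\flat w,\qquad f^\flat(u)=\operatorname{Cov}\big(f(\xi),\mathbf 1\{\xi\ge u\}\big).$$

The statistic $\widehat Q=(n\delta^{\kappa+1})^{-1}\sum_i\mathbf 1\{X_i=x,W_i\le\delta\}$ is unbiased for $EQ(\xi)$, with variance $\lesssim(n\delta^{\kappa+1})^{-1}\le\varrho^2$. Given an exact or approximate inverse $\mathcal D$ of $S$, put

$$\widehat\Psi(f)=Ef(\xi)\,\widehat Q+\frac\sigma\delta\,\mathbb P_n\mathcal Df^\flat. \tag{4}$$

**Definition 5 (Partially exact readings).** For $\sigma>h$, let

$$b=h(\sigma/h)^{1/(2\beta+2)},\qquad \tau=\sqrt{b/\sigma}.$$

Under $\nu^*$, the error is zero with probability $\tau$. Otherwise $\xi$ has density proportional to $(1-|u|)_+e^{-|u|}$. For $\sigma\le h$, let $\nu^*$ be the point mass at zero.

For $\sigma>h$, these choices give

$$h\le b\le\sigma,\qquad \omega=(Nb)^{-1/2}=\tau b^\beta,\qquad \varrho\asymp\tau\omega. \tag{5}$$

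**Algorithm 1 (Estimator under $\nu^*$, for $\sigma>h$).** Let $\mathcal D$ be the inverse in Lemma 3.

1. Partition $[-1,1]$ into the central cell $[-\tau^2/2,\tau^2/2]$ and $\lceil\sigma\omega^{-1/\beta}\rceil$ equal cells on each side. Let $\mathcal V\subset L_2[-1,1]$ contain the cellwise polynomials of degree at most $\ell$.
2. Put $t_*=\lceil\log^2n\rceil$. From the first half of the sample, form disjoint batches of sizes $n_t=\lfloor n/\{4(t_*-t+1)^2\}\rfloor$, for $1\le t\le t_*$. Let $\mathbb P^{(t)}$ be their normalized empirical means.
3. Starting from $m_0=0$, define $m_t\in\mathcal V$ by
$$\langle f,m_t-m_{t-1}\rangle=(2^\kappa c_+)^{-1}\,\mathbb P^{(t)}\{Y\mathcal Df-\mathcal D(fm_{t-1})\}\quad\text{for all }f\in\mathcal V.$$
4. Output $\widehat T=\widehat\Psi(m_{t_*})$, computing (4) on the second half of the sample.

**Algorithm 2 (Gaussian estimator, for $\sigma>C_0h$).** Let $\varphi$ be the standard normal density, $\mathcal P_k\subset L_2(\varphi)$ the polynomials of degree at most $k$, and $\mathcal D_K$ the approximate inverse in Lemma 5. The constants $C_0,\theta',c_G$ are fixed in the proof of Theorem 3.

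1. Put $\Lambda=\log(N\sigma^{2\beta+1})$, $k=\lceil\theta'\Lambda\rceil$, $K=\lceil2\Lambda\rceil$ and $K'=\lceil2\log n\rceil$.
2. On $\mathcal P_k$, form $\widehat G(F,\tilde F)=\mathbb P_n\mathcal D_K(F\tilde F\varphi)$ and $\widehat M(F)=\mathbb P_n\{Y\mathcal D_K(F\varphi)\}$. Form $\widehat\Psi$ using $\mathcal D_{K'}$.
3. Output $\widehat T=\widehat\Psi(\widehat G^{-1}\widehat M)$ if $\widehat G\succeq(c_G/2)I$, and zero otherwise.

In both cases the final estimator is

$$\widehat\vartheta=n^{-1}\sum_iY_i\mathbf 1\{W_i>\delta\}+\delta^{\kappa+1}\sum_x\widehat T_x.$$

If $\bar R$ bounds its risk uniformly, Markov's inequality makes $\widehat\vartheta\pm\bar R/\alpha$ honest. Every risk upper bound below is therefore also a length upper bound.

## 5 Main statistical results

**Theorem 1 (Lower bound for every bounded error).** *There is $\eta\in(0,\eta_0/4]$, depending only on the class constants, with the following property. Let $0\le\sigma\le\eta\delta$, and let $\nu$ be any law on $[-\sigma,\sigma]$. Then, over $\mathcal M$:*

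*(a)* $\min\{R_n^\star(\nu),L_n^\star(\nu)\}\gtrsim n^{-1/2}+\delta^{\kappa+1}\omega$.

*(b) If $\nu$ has a density bounded by $B/\sigma$, then $\min\{R_n^\star(\nu),L_n^\star(\nu)\}\gtrsim r_n$, with a constant that also depends on $B$.*

*Both bounds persist if the design $(p_x,\pi_x)_x$ is revealed to the analyst.*

The proof is a dichotomy. If convolution with $\nu$ transmits many oscillations at scale $b$, they can be focused into a spike at the threshold. If it suppresses many, one of them can be hidden in the regression and correlated with the treatment density. The choice (5) makes the two obstructions equally large.

**Theorem 2 (Attainment).** *Let $0\le\sigma\le\eta\delta$, and suppose that*

$$\sigma\omega^{2-1/\beta}\le(\log n)^{-5}. \tag{6}$$

*This condition holds automatically when $\beta>1/2$. Then, over $\mathcal M$,*

$$R_n^\star(\nu^*)\asymp L_n^\star(\nu^*)\asymp n^{-1/2}+\delta^{\kappa+1}\omega.$$

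*If the design is revealed, the conclusion holds without (6).*

At a fixed threshold, (6) also holds for every $\beta>0$ when $\sigma=h^{1-s}$ and $s>0$ is small. Some polynomial improvement on (1) is thus available at every smoothness.

**Corollary 1 (Best phase diagram).** *Let $\beta>1/2$ and $\Gamma=2(\beta\kappa+2\beta+\kappa+1)$. Over $\mathcal M$, with infima over all laws on $[-\eta\delta,\eta\delta]$,*

$$\inf_\nu R_n^\star(\nu)\asymp\inf_\nu L_n^\star(\nu)\asymp n^{-1/2}\big\{1+(n\delta^{\Gamma+\kappa+1})^{1/(4\beta+4)}\big\}.$$

In the same notation, $r_n\asymp n^{-1/2}\{1+(n\delta^\Gamma)^{1/(4\beta+2)}\}$. The root-$n$ boundary therefore moves from $n^{-1/\Gamma}$ to $n^{-1/(\Gamma+\kappa+1)}$.

**Theorem 3 (Gaussian frontier).** *Let $\nu=\mathcal N(0,\sigma^2)$ with $0\le\sigma\le\delta/\log n$. For every $\beta>0$ and $\gamma\ge0$, over $\mathcal M_\gamma$,*

$$R_n^\star(\nu)\asymp L_n^\star(\nu)\asymp n^{-1/2}+\delta^{\kappa+1}\big\{(N\bar h)^{-1/2}+\bar h^{\beta+\gamma}\big\}.$$

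For $\gamma=0$, the term in braces has order $\bar h^\beta\ge h^\beta$. For $\gamma>0$ and fixed $\delta$, it is minimized in order at $\sigma\asymp n^{-1/(2\beta+2\gamma+1)}\sqrt{\log n}$. Table 1 collects the fixed-threshold rates.

| Reading error | Class | Minimax rate |
|---|---|---|
| None | $\mathcal M_\gamma$ | $n^{-\beta/(2\beta+1)}$ |
| Density $O(1/\sigma)$ on $[-\sigma,\sigma]$, $\sigma\le\eta\delta$ | $\mathcal M$ | no faster than $n^{-\beta/(2\beta+1)}$ |
| Best law on $[-\eta\delta,\eta\delta]$, $\beta>1/2$ | $\mathcal M$ | $n^{-(2\beta+1)/(4\beta+4)}$ |
| Best Gaussian law with $\sigma\le\delta/\log n$ | $\mathcal M_\gamma$ | $n^{-(\beta+\gamma)/(2\beta+2\gamma+1)}$ |

Table 1: Rates for the implemented clamp mean at a fixed positive threshold.

## 6 Causal interpretation through full-data lifts

Take the structural model $Y(a)=g_X(a,U)$ of CausalSmith [2026], with $Y=Y(A)$ and with $A$ independent of $U$ given $X$. Suppose also that $\varepsilon$ is independent of $(X,A,U)$ and that the structural means are continuous on all of $[0,1]$.

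These means equal $\mu_x$ almost everywhere, hence everywhere. Conditioning on $(X,A,\varepsilon)$ then identifies (2) with the mean of $Y(\max\{A,D\})$, with doses capped at one. All the lower bounds use Bernoulli outcomes, which have the lift $Y(a)=\mathbf 1\{U\le\mu_X(a)\}$ with $U$ uniform. The theorems therefore hold for the causal target as well.

## 7 Discussion, limitations, and open questions

The exact clamp is not the easiest version of the policy to evaluate, even when the analyst must work with the same imperfect readings. In the original model, however, the gain from bounded errors is limited, and neither uniform nor Gaussian errors of the sizes considered here achieve any gain.

**Limitations.** The target changes with the instrument, and the exact-dose clamp mean does not become easier to estimate. The law $\nu^*$ depends on $n$ and is an extremal example, not a recommended assay. Errors are additive, independent and of known law. The proofs have not been machine-checked.

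**Open questions.** When $\beta\le1/2$, the design is unknown and (6) fails, I have not shown that Theorem 1(a) is attained. The best bounded error law over $\mathcal M_\gamma$ with $\gamma>0$ is also undetermined.

# Appendices

## A Auxiliary results

**Lemma 1 (Hölder facts).** *Let $s>0$ and $j_s=\lceil s\rceil-1$.*

*(a) If $\|f^{(j)}\|_\infty\le Bt^{s-j}$ for $0\le j\le\lceil s\rceil$ and some $t>0$, then $f\in\mathcal H(s,2B)$.*

*(b) Uniformly bounded members of $\mathcal H(s,L)$ have uniformly bounded derivatives through order $j_s$, and the last derivative is uniformly $(s-j_s)$-Hölder. They extend to $\mathbb R$ with the same Hölder constant for that derivative.*

*Proof.* For (a), increments of $f^{(j_s)}$ over a distance $y$ are at most $B\min\{2t^{s-j_s},t^{s-j_s-1}y\}\le2By^{s-j_s}$.

For (b), each Taylor polynomial is bounded on $[0,1]$, so its coefficients are bounded. The Taylor polynomials at $a$ and $a'$ differ by at most $2L|a-a'|^s$ between those points. After rescaling that interval, equivalence of norms bounds the difference of their leading coefficients by $C|a-a'|^{s-j_s}$. To extend $f$, hold its last derivative constant outside $[0,1]$. □

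**Lemma 2 (Two-point bound).** *Let $\pi$ be a density allowed by $\mathcal M_\gamma$, with distribution function $q$. Suppose that $f\in\mathcal H(\beta,B)$, $\|f\|_\infty\le B$, and*

$$\mathcal I:=n\int\frac{\{(f\pi)*\nu\}^2}{\pi*\nu}\le B.$$

*Then both minimax criteria are at least $c_B|\Delta|$, even with the design revealed, where*

$$\Delta=\int_\delta^\infty(f\pi)*\nu+E[f(D)q(D)].$$

*In particular, both are $\gtrsim n^{-1/2}$. If $C_0$ is fixed, $\sigma\le\min\{C_0h,\delta/2\}$ and $\nu[-\sigma,\sigma]\ge1/2$, then both are $\gtrsim r_n$.*

*Proof.* Use equal stratum masses, density $\pi$ in every stratum, and Bernoulli regressions $1/2$ and $1/2+tf$. For a small constant $t$, both laws are in the class. Their targets differ by $t\Delta$, and their one-observation chi-squared divergence is $4t^2\mathcal I/n$.

The total variation distance between the samples is thus at most $\frac12(e^{4t^2B}-1)^{1/2}$, which is at most $(1-2\alpha)/2$ for small $t$. Le Cam's inequality gives risk at least $t|\Delta|/4$. Under the first law, an honest interval covers both targets with probability at least $(1-2\alpha)/2$. This gives the length bound.

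For the last two claims, take $\pi=\pi^\circ$ and note that $\mathcal I\le n\int f^2\pi$ by Cauchy–Schwarz. The constant $f=n^{-1/2}$ has $\Delta=n^{-1/2}$. Next take $f(a)=h^\beta\psi((a-\delta)/(C_0h))$, where $\psi\ge0$ is smooth, compactly supported and equal to one on $[-1,1]$. Lemma 1(a) applies, $\mathcal I\lesssim1$, and $\Delta\ge h^\beta q(\delta/2)/2$. □

**Lemma 3 (Inverse under $\nu^*$).** *Let $\sigma>h$. There is a linear map $\mathcal D$ on $L_2[-1,1]$ such that $S\mathcal Df=f$ almost everywhere on $\mathbb R$ and $\|\mathcal Df\|_*\lesssim\tau^{-1}\|f\|_2$.*

*Proof.* Let $\phi(z)=Ee^{iz\xi}$. For real $t$ and $|y|\le1$,

$$\operatorname{Re}\phi(t+iy)=\tau+c(1-\tau)\int\cos(tu)\,\cosh(yu)e^{-|u|}(1-|u|)_+\,du.$$

The factor multiplying the cosine is even, and is nonnegative, decreasing and convex on $(0,\infty)$. By Pólya's criterion its cosine transform is nonnegative. Hence $|\phi|\ge\tau$ on the strip.

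Define $\mathcal Df$ by dividing the Fourier transform of $f$ by $\phi$. The quotient is holomorphic in the strip and uniformly square-integrable on horizontal lines. By the Paley–Wiener theorem, its values on $y=\pm1/2$ are the transforms of $e^{\mp v/2}\mathcal Df$. Plancherel's identity gives $\|e^{\pm v/2}\mathcal Df\|_2\le e^{1/2}\tau^{-1}\|f\|_2$. □

Algorithm 1 applies $\mathcal D$ only on a fixed finite-dimensional space, so pointwise versions can be chosen on a basis.

From now on, $\|\cdot\|$ is the $L_2(\varphi)$ norm or an induced operator norm, and $H_j$ are the orthonormal Hermite polynomials. The $\mathcal N(0,2)$ density is $\varphi_2$.

**Lemma 4 (Hermite facts).**

*(a) If $F\in\mathcal P_k$ and $k\ge1$, then $|F(u)|\le6^k\|F\|e^{u^2/64}$. Hence $\|F\tilde F\|\lesssim36^k\|F\|\|\tilde F\|$ on $\mathcal P_k$.*

*(b) If $f^{(j_s)}$ is $(s-j_s)$-Hölder on $\mathbb R$ with constant $B$, and $k\ge2\lceil s\rceil$, then $\operatorname{dist}(f,\mathcal P_k)\lesssim Bk^{-s/2}$.*

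*(c) For standard normal $\xi$ and $F=\sum_jF_jH_j$, we have $F^\flat=\varphi\sum_{j\ge1}F_jH_{j-1}/\sqrt j$.*

*Proof.* For (a), use Cauchy–Schwarz and Mehler's formula $\sum_jt^jH_j(u)^2=(1-t^2)^{-1/2}e^{tu^2/(1+t)}$ at $t=1/31$.

For (b), the identity $H_j'=\sqrt jH_{j-1}$ gives $\operatorname{dist}(f,\mathcal P_k)\le k^{-1/2}\operatorname{dist}(f',\mathcal P_{k-1})$. Apply this $j_s$ times. Then mollify $f^{(j_s)}$ at scale $k^{-1/2}$ and apply it once more to the mollified function.

Part (c) follows from $(H_{j-1}\varphi)'=-\sqrt jH_j\varphi$. □

**Lemma 5 (Approximate Gaussian inverse).** *Let $\xi$ be standard normal and $K\ge1$. Put $\mathsf Bf(v)=vf(v)-f'(v)$ and*

$$\mathcal K=\sum_{i=0}^K\frac{(-1)^i}{2^ii!}\varphi^{(2i)},\qquad \mathcal D_K(F\varphi)=F(\mathsf B)\mathcal K.$$

*Then $S\mathcal D_K(F\varphi)=F\cdot S\mathcal K$ and $|S\mathcal K-\varphi|(u)\lesssim2^{-K}e^{-u^2/8}$. For $F=\sum_{j\le k}F_jH_j$ with $1\le k\le K$,*

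$$\|\mathcal D_K(F\varphi)\|_*\lesssim K^{1/4}\sum_{j\le k}|F_j|\frac{(36K)^{j/2}}{\sqrt{j!}}\le K^{1/4}(100K/k)^{k/2}\|F\|.$$

*Proof.* Gaussian integration by parts gives $S\mathsf Bf(u)=uSf(u)$, which proves the first identity.

The function $S\mathcal K$ is a partial sum of $\sum_i(-1)^i\varphi_2^{(2i)}/(2^ii!)$. The full series has Fourier transform $e^{t^2/2}e^{-t^2}$, so it equals $\varphi$. Cramér's inequality $|H_j(u)|\le1.09\,e^{u^2/4}$ bounds its $i$th term by $C2^{-i}e^{-u^2/8}$.

Next, $\|\mathcal K/\varphi\|^2=\sum_{i\le K}\binom{2i}i4^{-i}\lesssim\sqrt K$, and

$$\mathsf B(H_j\varphi)=(2\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1})\varphi.$$

Put $t_j=\sqrt{j!}\,\|\{H_j(\mathsf B)\mathcal K\}/\varphi\|$. The three-term recurrence gives $t_{j+1}\le3\sqrt{3K}\,t_j+jt_{j-1}$ for $j<K$. By induction, $t_j\le(6\sqrt K)^jt_0$. Finish with $\|f\|_*\lesssim\|f/\varphi\|$, Cauchy–Schwarz, and $\sum_{j\le k}y^j/j!\le(ey/k)^k$ for $y\ge k$. □

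## B Proofs of the main results

### Proof of Theorem 1

Lemma 2 supplies the root-$n$ term and settles $\sigma\le h$. Assume $\sigma>h$, with $b$ and $\tau$ as in (5).

**1. The dichotomy.** Divide $[0,\sigma]$ into $d=2\lceil\sigma/b\rceil$ equal intervals. In each, place a rescaled copy $\psi_j$ of one fixed smooth bump of height one. For $g=\sum_jz_j\psi_j$,

$$\|g\|_2^2\asymp b\sum_jz_j^2,\qquad \|g^{(i)}\|_\infty\lesssim b^{-i}\max_j|z_j|.$$

Diagonalize the form $\|g*\nu\|_2^2$ relative to $\|g\|_2^2$. There is a subspace $\mathcal E$ of dimension $d/2$ on which one of the following holds throughout:

$$\text{(i) }\|g*\nu\|_2\ge\tau\|g\|_2,\qquad\text{(ii) }\|g*\nu\|_2\le\tau\|g\|_2.$$

In both cases we apply Lemma 2 with $f\pi=\delta^\kappa g(\cdot-s)$ for some $s\in[\delta-2\sigma,\delta+\sigma]$. This function is supported within $2\sigma$ of $\delta$. Its convolution with $\nu$ is supported within $3\sigma$ of $\delta$, where $\pi*\nu\gtrsim\delta^\kappa$. Therefore

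$$\mathcal I\lesssim N\|g*\nu\|_2^2. \tag{7}$$

**2. Case (i).** The space $\{g*\nu:g\in\mathcal E\}$ has dimension $d/2$ and consists of continuous functions supported in $[-\sigma,2\sigma]$. For an orthonormal basis $(u_i)$, we have $\int\sum_iu_i^2=d/2$. Some $y\in[-\sigma,2\sigma]$ thus has $\sum_iu_i(y)^2\ge d/(6\sigma)\gtrsim1/b$. Normalizing $\sum_iu_i(y)u_i$ gives $g\in\mathcal E$ with

$$\|g*\nu\|_2=N^{-1/2},\qquad (g*\nu)(y)\gtrsim\omega,\qquad \max_j|z_j|\lesssim b^{-1/2}\|g\|_2\le\omega/\tau=b^\beta.$$

Let $a_0=\delta-2\sigma$ and $\lambda=a_0/(\kappa+1)$. On $[a_0,\delta+2\sigma]$, replace $\pi^\circ(a)$ by $\pi^\circ(a_0)e^{(a-a_0)/\lambda}$, and renormalize on $[0,1]$. The resulting density $\pi$ satisfies $q/\pi=\lambda$ on that interval. It is admissible for small $\eta$, because $\pi/\pi^\circ\to1$ uniformly as $\eta\to0$.

Take $s=\delta-y$. Then $\|f^{(i)}\|_\infty\lesssim b^{\beta-i}$, and (7) gives $\mathcal I\lesssim1$. Moreover,

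$$\Delta=\delta^\kappa\Big\{\int_y^\infty g*\nu+\lambda(g*\nu)(y)\Big\}\ge c\delta^{\kappa+1}\omega-Cn^{-1/2},$$

since the integral is at most $\sqrt{3\sigma/N}$ in absolute value. Lemma 2 and the root-$n$ bound now give (a).

**3. Case (ii).** In coefficient coordinates, take an extreme point $z$ of $\mathcal E\cap[-1,1]^d$. At least $d/2$ of its coordinates equal $\pm1$. Otherwise some nonzero vector of $\mathcal E$ would vanish on all such coordinates, and $z$ could move in both directions along it. The corresponding function $g_0$ satisfies

$$\|g_0\|_\infty=1,\qquad \|g_0\|_2^2\asymp\sigma,\qquad \|g_0*\nu\|_2^2\lesssim b.$$

The integral of $Eg_0(D-s)^2$ over $s\in[\delta-2\sigma,\delta+\sigma]$ equals $\|g_0\|_2^2$. Hence some translate $\zeta=g_0(\cdot-s)$ has $E\zeta(D)^2\ge c$, with $c$ absolute.

Let $\pi_t\propto\pi^\circ/(1+t\zeta)$, which is admissible for $0\le t\le t_0$ if $t_0$ is a small constant. Its distribution function satisfies

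$$\frac{q_t(a)}{\pi_t(a)}=\{1+t\zeta(a)\}\frac a{\kappa+1}+O(t\sigma)\qquad\text{for }|a-\delta|\le\sigma.$$

Put $f_t=\omega\delta^\kappa\zeta/\pi_t$. Then $\|f_t^{(i)}\|_\infty\lesssim\omega b^{-i}\le b^{\beta-i}$, and (7) gives $\mathcal I\lesssim N\omega^2b=1$.

Write $\Delta_t$ for the separation in Lemma 2. Its first term does not depend on $t$, so

$$\Delta_{t_0}-\Delta_0=\omega\delta^\kappa t_0\Big\{\frac{E[D\zeta(D)^2]}{\kappa+1}+O(\sigma)\Big\}\gtrsim\delta^{\kappa+1}\omega$$

for small $\eta$. One of $|\Delta_0|$ and $|\Delta_{t_0}|$ is at least half this difference. Lemma 2 for that design completes (a).

**4. Part (b).** Repeat the bump construction with $b=h$. Young's inequality gives

$$\|\psi_j*\nu\|_2^2\le\|\psi_j\|_1^2\,B/\sigma\lesssim B(h/\sigma)\|\psi_j\|_2^2.$$

Taking the trace shows that at least half the eigenvalues are $\lesssim Bh/\sigma$. Step 3 used only this property and $\omega=(Nb)^{-1/2}\le b^\beta$. It therefore applies with $b=h$ and $h^\beta$ in place of $\omega$. □

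### Proof of Theorem 2

Theorem 1 gives the lower bounds. For $\sigma\le h$, the readings are exact, and the upper bound (1) is Theorem 1 of CausalSmith [2026]. For $\beta>1/2$, condition (6) follows from $\sigma\omega^{2-1/\beta}\le h^{2\beta-1}$. It remains to show that $E|\widehat T-T|\lesssim\omega$ when $\sigma>h$.

**1. Approximation.** On $[-1,1]$, we have $c\le w\le2^\kappa c_+$. Let $\bar m$ be the $L_2(w)$ projection of $m$ onto $\mathcal V$. On a cell $I$, every $f\in\mathcal V$ satisfies

$$\sup_If^2\lesssim|I|^{-1}\int_If^2. \tag{8}$$

Comparison with a Taylor polynomial gives $|m-\bar m|\lesssim(\sigma|I|)^\beta$ on $I$. This is $O(\omega)$ on the outer cells. It is $O(b^\beta)$ on the central cell, which contains $\xi$ with probability $O(\tau)$. By (5),

$$|T-\Psi(\bar m)|\lesssim\omega.$$

The central cell has length $\tau^2$, so (8) also gives

$$E|f(\xi)|\lesssim\tau|f(0)|+\|f\|_2\lesssim\|f\|_2\qquad(f\in\mathcal V). \tag{9}$$

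Consequently $\Psi=\langle f_\Psi,\cdot\rangle$ on $\mathcal V$, with $\|f_\Psi\|_2\lesssim1$.

**2. Unbiased estimates.** By (3), (5) and Lemma 3, the statistics $\mathbb P_n\mathcal Df$ and $\mathbb P_n(Y\mathcal Df)$ are unbiased for $\int fw$ and $\int fmw$. Their variances are $\lesssim\omega^2\|f\|_2^2$.

For $f\in\mathcal V$, the function $f^\flat$ is supported in $[-1,1]$ and bounded by $2E|f(\xi)|$. By (9), $\widehat\Psi(f)$ is therefore unbiased with variance $\lesssim\omega^2\|f\|_2^2$.

Define $G$ on $\mathcal V$ by $\langle\tilde f,Gf\rangle=\int\tilde ffw$. If the design is revealed, then $\mathbb P_n\{Y\mathcal D(G^{-1}f_\Psi)\}$ is computable. It is unbiased for $\Psi(\bar m)$ with variance $\lesssim\omega^2$, which proves the last assertion of the theorem.

**3. Stability of the iteration.** The operator $\mathsf R=I-(2^\kappa c_+)^{-1}G$ is nonrandom, self-adjoint and acts cell by cell. Its norm is at most $1-c$. Algorithm 1 satisfies

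$$m_t=(I-\mathsf R^t)\bar m+\sum_{s\le t}\mathsf R^{t-s}\zeta_s,$$

where the $\zeta_s$ are the centered batch updates and form martingale differences.

Put $A_t=\max_{s\le t}\sup_uEm_s(u)^2$. Apply the variance bound of step 2 conditionally in each batch. For nonrandom $f\in\mathcal V$, this gives

$$\operatorname{Var}\langle f,m_t\rangle\lesssim\omega^2\|f\|_2^2(1+A_{t-1})\sum_{s\le t}(1-c)^{2(t-s)}(t_*-s+1)^2. \tag{10}$$

By (8), evaluation at $u\in I$ has a representer supported in $I$ with squared norm $\lesssim|I|^{-1}$. Since $\mathsf R$ acts cell by cell and $\bar m$ is bounded, $|Em_t(u)|\lesssim1$. By (6), every cell satisfies

$$\omega^2/|I|\lesssim b^{2\beta}+\omega^2+\sigma\omega^{2-1/\beta}\lesssim(\log n)^{-5},$$

because $b$ and $\omega$ are polynomially small in $n$. Thus (10) gives $A_t\le C+C(1+A_{t-1})/\log n$. By induction, $A_{t_*}\lesssim1$.

**4. The final error.** Apply (10) with $f=f_\Psi$ and $t=t_*$. The sum is now bounded, so

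$$E\{\Psi(m_{t_*})-\Psi(\bar m)\}^2\lesssim(1-c)^{2t_*}+\omega^2\lesssim\omega^2.$$

The second half of the sample is independent of $m_{t_*}$. Step 2 therefore gives $E\{(\widehat\Psi-\Psi)(m_{t_*})\}^2\lesssim\omega^2A_{t_*}$. Adding the approximation error of step 1 completes the proof. □

### Proof of Corollary 1

Apply Theorems 1 and 2 with $\sigma=\eta\delta$. If $\sigma>h$, then $N\asymp n\delta^\kappa$ and $\omega^{4\beta+4}=N^{-(2\beta+1)}/\sigma$. Hence

$$(\sqrt n\,\delta^{\kappa+1}\omega)^{4\beta+4}\asymp n\delta^{\Gamma+\kappa+1}.$$

If $\sigma\le h$, then $\delta\lesssim h$ and $nh^{2\beta+\kappa+1}\asymp1$. Both sides of the last display are then bounded. □

### Proof of Theorem 3

Call a quantity *negligible* if it is uniformly $O(n^{-j})$ for every $j$. On the window $|u|\le\eta_0\log n$, we have $w\asymp1$. By Lemma 4(a), polynomials of degree $O(\log n)$ and bounded norm make negligible contributions to Gaussian integrals outside this window.

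Steps 1–6 treat $\sigma>C_0h$. In this range, with $c_0=\beta/(2\beta+\kappa+1)$,

$$\Lambda\le\log n,\qquad \bar h\asymp\frac\sigma{\sqrt\Lambda},\qquad n^{-1/2}\le\varrho\asymp\sigma^\beta e^{-\Lambda/2}\lesssim n^{-c_0},\qquad \bar\omega\asymp\varrho\Lambda^{1/4}+\bar h^{\beta+\gamma}.$$

**1. Constants.** Let $c_1$ be the smallest positive number among $\beta$, $\gamma$ and $1$. Choose $\theta\in(0,c_0/2)$ with $\theta\{1+(\beta+\gamma)/c_1\}<c_0$. Choose $\theta'\in(0,1/2)$ so small that

$$K^2(3600K/k)^k\lesssim e^{\theta\Lambda},\qquad K'^2(3600K'/k)^k\lesssim n^\theta. \tag{11}$$

This is possible because $y\log(1/y)\to0$ as $y\to0$. Finally take $C_0$ large. Since $\Lambda\ge(2\beta+1)\log C_0$, this makes $k$ large enough for Lemma 4(b) and ensures $2k\le K$.

**2. Approximation.** On $\mathcal P_k$, put $G(F,\tilde F)=\int F\tilde Fw\varphi$ and $M(F)=\int Fmw\varphi$. Then $c_GI\preceq G\preceq CI$ for a constant $c_G>0$. The polynomials $\bar m=G^{-1}M$ and $g=G^{-1}\Psi$ have bounded norms. Lemmas 1(b) and 4(b) give

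$$\int(m-\bar m)^2w\varphi\lesssim\bar h^{2\beta}.$$

On the window, with $a=\delta+\sigma u$ and $\tilde\pi_x(a)=\pi_x(a)/a^\kappa$,

$$\frac{Q(u)}{w(u)}=\Big(1+\frac{\sigma u}\delta\Big)\chi(a),\qquad \chi(a)=\frac{\int_0^1t^\kappa\tilde\pi_x(ta)\,dt}{\tilde\pi_x(a)}.$$

The function $\chi$ is bounded. For $\gamma>0$, it belongs to $\mathcal H(\gamma,C)$ by Lemma 1(b) and the quotient rule. Approximating $\chi$ in degree $k-1$ gives $\tilde g\in\mathcal P_k$ of bounded norm, within $O(\bar h^\gamma)$ of $Q/w$ in $L_2(\varphi)$ on the window. For $\gamma=0$, take $\tilde g=0$. Orthogonality and Cauchy–Schwarz yield

$$|T-\Psi(\bar m)|=\Big|\int(m-\bar m)(Q-\tilde gw)\varphi\Big|\lesssim\bar h^{\beta+\gamma}. \tag{12}$$

The projection $\bar m$ is within $O(\sigma^\beta)$ in norm of the Taylor polynomial of $m$ at zero. Therefore

$$\|\bar m-m(0)\|\lesssim\sigma^{\min\{\beta,1\}},\qquad |m-\bar m|\lesssim6^k\sigma^\beta e^{u^2/64}\ \text{ where }w>0. \tag{13}$$

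Put $g_0=\chi(\delta)(1+\sigma u/\delta)$ if $\gamma>0$, and $g_0=0$ otherwise. The identity $G(g-g_0,F)=\int F(Q-g_0w)\varphi$ gives

$$\|g-g_0\|\lesssim\sigma^{\min\{\gamma,1\}}. \tag{14}$$

**3. Moment errors.** Let $Z(F)=\widehat M(F)-\widehat G(F,\bar m)$. By Lemma 5, orthogonality and (13),

$$|EZ(F)|=\Big|\int F(m-\bar m)w\,(S\mathcal K-\varphi)\Big|\lesssim2^{-K}36^k\sigma^\beta\|F\|\lesssim\varrho\|F\|.$$

Similarly, $\|E\widehat G-G\|\lesssim2^{-K}36^k\lesssim e^{-\Lambda}$, which is below $c_G/4$ for large $C_0$. The bias of $\widehat\Psi(F)$ is $\lesssim n^{-1}\|F-F_0\|$, by Lemmas 4(c) and 5.

Apply the variance bound after (3) and Lemma 5 to each element of the Hermite basis. With (11), this gives

$$E\|\widehat G-E\widehat G\|^2+E\|Z\|^2\lesssim\varrho^2e^{2\theta\Lambda},\qquad E\|\widehat\Psi-\Psi\|^2\lesssim\varrho^2n^{2\theta}. \tag{15}$$

Two sharper bounds are needed. Since $\widehat\Psi(1)=\widehat Q$, (13) and (15) give

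$$E|(\widehat\Psi-\Psi)(\bar m)|\lesssim\varrho+\varrho n^\theta\sigma^{\min\{\beta,1\}}. \tag{16}$$

Also, Lemma 5 gives $\|\mathcal D_K(g_0\varphi)\|_*\lesssim K^{1/4}(1+\sqrt K\sigma/\delta)\lesssim\Lambda^{1/4}$. By (13) and (14), both $g-g_0$ and $g\bar m-m(0)g_0$ have norm $\lesssim36^k\sigma^{\min\{\beta,\gamma,1\}}$. Hence

$$E|Z(g)|\lesssim\varrho\Lambda^{1/4}+\varrho e^{\theta\Lambda}\sigma^{\min\{\beta,\gamma,1\}}. \tag{17}$$

**4. Upper bound.** By (15), Algorithm 2 uses its fallback with probability $\lesssim\varrho^2n^{2\theta}\lesssim\varrho$, and its error is then bounded. Otherwise put $\widehat g=\widehat G^{-1}\widehat\Psi$. Symmetry of $\widehat G$ gives

$$\widehat T-\Psi(\bar m)=(\widehat\Psi-\Psi)(\bar m)+Z(g)+Z(\widehat g-g).$$

On this event, $\|\widehat g-g\|\lesssim\|\widehat\Psi-\Psi\|+\|\widehat G-G\|$. By Cauchy–Schwarz, the last term contributes $\lesssim\varrho e^{\theta\Lambda}(e^{-\Lambda}+\varrho n^\theta)\lesssim\varrho$ to the risk.

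It remains to absorb the second terms in (16) and (17). For $\gamma=0$, the one in (17) has order $\sigma^\beta e^{-(1/2-\theta)\Lambda}\lesssim\bar h^\beta$. The others are at most $\varrho n^\theta\sigma^{c_1}$. If $\sigma^{c_1}\le n^{-\theta}$, this is at most $\varrho$. If not, the choice of $\theta$ gives

$$\bar h^{\beta+\gamma}\gtrsim\big(n^{-\theta/c_1}/\sqrt{\log n}\big)^{\beta+\gamma}\gtrsim n^{\theta-c_0}\gtrsim\varrho n^\theta.$$

Together with (12), this proves $E|\widehat T-T|\lesssim\bar\omega$.

**5. First lower bound.** Let $\chi_0$ be a smooth even cutoff with bounded derivatives, supported in the window and equal to one on its middle half. We apply Lemma 2 with $f\pi=\delta^\kappa\chi_0(u)\psi(u)$, where $\psi$ is even, $|\psi|\lesssim\varphi$ and $\int\psi\ge0$.

On the middle half of the window, $\pi*\nu\gtrsim\delta^\kappa$. Elsewhere, the bound $|(f\pi)*\nu|\le\|f\|_\infty\,\pi*\nu$ makes the contribution to $\mathcal I$ negligible. By evenness, the first term of $\Delta$ is $\frac12\delta^\kappa\sigma\int\chi_0\psi$. Thus, up to negligible terms,

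$$\mathcal I\lesssim\varrho^{-2}\|S\psi\|_2^2,\qquad \frac\Delta{\delta^{\kappa+1}}\ge\int\chi_0\psi\,\frac q{\delta\pi}\,\varphi. \tag{18}$$

We also use the Gaussian identity

$$S[\varphi\cos(t\,\cdot)](v)=e^{-t^2/4}\varphi_2(v)\cos(tv/2). \tag{19}$$

Take $\pi=\pi^\circ$ and

$$\psi(u)=\varrho\Lambda^{-1/4}\varphi(u)\int_0^{\sqrt\Lambda}e^{t^2/4}\cos(tu)\,dt.$$

Then $\|\psi^{(j)}\|_\infty\lesssim\varrho e^{\Lambda/4}\Lambda^{(j+1)/2}\lesssim\sigma^\beta$, so Lemma 1(a) applies to $f$ at scale $\sigma$. By (19),

$$S\psi(v)=2\varrho\Lambda^{-1/4}\varphi_2(v)\,\frac{\sin(\sqrt\Lambda v/2)}v.$$

Hence $\|S\psi\|_2\lesssim\varrho$. Since $q/(\delta\pi)=(1+\sigma u/\delta)/(\kappa+1)$ and $\psi$ is even, (18) gives $\Delta/\delta^{\kappa+1}\gtrsim S\psi(0)\asymp\varrho\Lambda^{1/4}$.

**6. Second lower bound.** Put $\Omega=\sqrt{2\Lambda}$, $h_1=\sigma/\Omega\asymp\bar h$ and $t=t_0h_1^\gamma$. Take

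$$\pi(a)\propto\frac{\pi^\circ(a)}{1+t\cos\Omega u}\ \text{ on }[0,1],\qquad \psi(u)=h_1^\beta\varphi(u)\cos\Omega u.$$

Lemma 1(a) at scale $h_1$ shows that $\pi$ is allowed by $\mathcal M_\gamma$ for small $t_0$, and that $f\in\mathcal H(\beta,C)$. By (19), $\|S\psi\|_2^2\lesssim\sigma^{2\beta}e^{-\Lambda}\asymp\varrho^2$.

As a function of $a$, the periodic factor $(1+t\cos\Omega u)^{-1}$ has mean $(1-t^2)^{-1/2}$. After centering, it has a primitive of size $O(th_1)$. Integration by parts against the monotone function $\pi^\circ$ gives

$$\frac q{\delta\pi}=\frac{(1+t\cos\Omega u)(1+\sigma u/\delta)}{(\kappa+1)\sqrt{1-t^2}}+O(th_1/\delta).$$

Now $\int\varphi^2\cos\Omega u\ge0$, $\int\varphi^2\cos^2\Omega u\ge\frac12\int\varphi^2$, and $h_1/\delta\to0$. Thus (18) gives $\Delta/\delta^{\kappa+1}\gtrsim th_1^\beta\asymp\bar h^{\beta+\gamma}$. With step 5 and the root-$n$ bound, this settles $\sigma>C_0h$.

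**7. Small errors.** For $\sigma\le C_0h$, the claimed rate has order $r_n$, and Lemma 2 gives the lower bound. For $\sigma=0$, the upper bound is (1).

Otherwise put $s=2C_0h$, $y=(a-\delta)/s$ and $d_j=\mu_x^{(j)}(\delta)s^j/j!$ for $j\le\ell$. If $\phi$ is the $\mathcal N(0,1-\sigma^2/s^2)$ density, then

$$E\big[\phi^{(j)}((W-\delta)/s)\mid A=a\big]=\varphi^{(j)}(y).$$

Let $\tilde w(y)=p_x\pi_x(a)/(\delta+h)^\kappa$, which is $\lesssim(1+|y|)^\kappa$ everywhere and $\gtrsim1$ on $[1,2]$. The display gives unbiased estimators of $\int y^{i+j}\tilde w\varphi$ and $\int y^i\mu_x(\delta+sy)\tilde w\varphi$ for $i,j\le\ell$. Their variances are $\lesssim(Nh)^{-1}=h^{2\beta}$.

This Gram matrix has eigenvalues bounded above and below, and this moment vector is bounded. The solution of the normal equations is within $O(h^\beta)$ of $(d_j)$. Project the estimates onto the convex set defined by those bounds, on which the solution map is Lipschitz. Solving then gives $\widehat d_j$ with $E|\widehat d_j-d_j|\lesssim h^\beta$.

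Taylor expansion gives

$$T=\sum_{j\le\ell}d_j(\sigma/s)^j\Psi(u^j)+O(h^\beta).$$

Estimate $\Psi(u^j)$ by (4) with $\mathcal D_{K'}$, truncated to its known bounded range. By Lemma 5, the mean error is $\lesssim(n\delta^{\kappa+1})^{-1/2}(\log n)^C$, with no logarithm when $j=0$. For $j\ge1$, the factor $|d_j|\lesssim h$ absorbs the logarithm. The plug-in estimator therefore satisfies

$$E|\widehat T-T|\lesssim h^\beta+(n\delta^{\kappa+1})^{-1/2}.$$

Multiplying by $\delta^{\kappa+1}$ gives the rate $r_n$. □
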